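# Horizon-Free Policy Regret in Online Markov Decision Processes with a Strategic Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Online Markov Decision Processes (OMDPs) in which a no-regret adversary mixes $L$ loss vectors that are unknown to the agent. Dinh et al. (2021) bound the policy regret by the adversary's own regret plus a term of order $\tau^2\sqrt{T\log|A|}$ or $\tau^2\sqrt{Tk\log k}$, where $\tau$ is the mixing time. We show that this second term need not depend on the horizon. Our algorithm, *MDP-Gibbs Envelope*, has policy regret at most
$$\rho_T+\mathcal O\big(\tau\sqrt{|S||A|}\,\log(|S||A|)\big)$$
for every $T$, where $\rho_T$ is the adversary's regret against a fixed policy. The coefficient of $\rho_T$ is optimal. As a function of $\tau$ and $|S||A|$, the additive term is optimal up to logarithms. Against fictitious play or constant-step multiplicative weights, the policy regret is therefore bounded uniformly in $T$. We also give bounds in terms of the support size of a Nash equilibrium and in terms of $L$.

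## 1 Introduction

A reinforcement learning agent that shares its environment with another learner faces losses that react to its behaviour. OMDPs (Even-Dar et al. 2009) model changing losses, and policy regret (Arora et al. 2012) accounts for the reaction: each fixed policy is evaluated on the losses that it would itself have provoked.

Policy regret can be linear against a general adaptive adversary. Dinh et al. (2021) therefore introduced the *strategic* adversary, who runs a no-external-regret algorithm. When its regret is $\sqrt{T\log(L)/2}$, they prove the bounds
$$\mathcal O\big(\sqrt{T\log L}+\tau^2\sqrt{T\log|A|}\big)\qquad\text{and}\qquad\mathcal O\big(\sqrt{T\log L}+\tau^2\sqrt{Tk\log k}\big)$$
for MDP-Expert (MDP-E) and MDP-Online Oracle Expert (MDP-OOE). Here $k$ counts the time windows of MDP-OOE, and is linked empirically to the support size of a Nash equilibrium (NE).

Their proof compares both the agent and the fixed policy with the value of the game. An agent that knew the loss vectors could secure this value by playing an NE. The second term is thus the price of not knowing the game. They control it through the agent's external regret, which is $\Omega(\sqrt T)$ in the worst case. We control it directly, by replacing the sum of the observed losses with their upper envelope.

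Write $n=|S||A|$. We make three contributions.

- **A horizon-free bound.** Our main result, Theorem 3, gives policy regret $\rho_T+\mathcal O(\tau\sqrt n\log n)$. The algorithm knows neither $T$, $L$, the loss vectors, the value, nor the adversary's algorithm. For the adversary above, the bound is $\sqrt{T\log(L)/2}+\mathcal O(\tau\sqrt n\log n)$.
- **Large games.** If an NE of the agent mixes $k^*$ deterministic policies, the additive term can be made $\mathcal O(\tau k^*|S|\log n)$ (Theorem 1). Allowing logarithmic factors in $n$ and $T$, it can also be made $\tilde{\mathcal O}(\tau\sqrt{|S|}+\sqrt n)$ or $\tilde{\mathcal O}(\tau\sqrt L)$ (Theorems 2 and 4).
- **Lower bounds.** The term $\rho_T$ is necessary with coefficient one. The additive terms of Theorems 2, 3 and 4 are optimal in their respective parameters up to logarithms (Theorems 5 and 6).

## 2 Related Work

**Table 1.** Policy regret in excess of $\rho_T$.

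| Algorithm | Excess | Extra input |
|---|---|---|
| MDP-E (Dinh et al. 2021) | $\mathcal O(\tau^2\sqrt{T\log\lvert A\rvert})$ | |
| MDP-OOE (Dinh et al. 2021) | $\mathcal O(\tau^2\sqrt{Tk\log k})$ | |
| Their argument with Dick et al. (2014) or Cardoso et al. (2019) | $\tilde{\mathcal O}(\sqrt{\tau T})$ | |
| **Theorem 3** | $\mathcal O(\tau\sqrt n\log n)$ | none |
| Theorem 1 | $\mathcal O(\tau\min\{k^*\lvert S\rvert,\lvert S\rvert+L\}\log n)$ | $k^*$ or $L$ |
| Theorem 2 | $\mathcal O\big((\tau\sqrt{\lvert S\rvert}+\sqrt n)\sqrt{\log n\log T}\big)$ | $T$ |
| Theorem 4 | $\mathcal O\big(\tau\sqrt{L\log n\log(nT)}\big)$ | $T$, $L$ |

Methods that optimise over stationary distributions (Dick et al. 2014; Cardoso et al. 2019) improve the dependence of MDP-E on $\tau$, but keep the factor $\sqrt T$. Policy regret has also been studied in repeated games (Arora et al. 2018) and in Markov games with memory-bounded opponents (Nguyen-Tang and Arora 2024; Arora 2026). A strategic adversary has unbounded memory. Without states, Dinh et al. (2023) obtain constant external regret when consecutive losses differ by $\mathcal O(1/\sqrt T)$. We assume no such stability.

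Regret against the value of an unknown game is called Nash regret. Maiti et al. (2023) and Zhang (2026) prove polylogarithmic, instance-dependent bounds for matrix games with noisy or bandit feedback. We use full information, and our bounds are uniform over games.

The closest techniques come from nested convex body chasing. Bubeck et al. (2020) chase nested bodies in $\ell_1^n$ with movement $\mathcal O(\sqrt n\log n)$. Chen et al. (2026) reach the optimal $\mathcal O(\sqrt n)$ with a hierarchy of lazily updated centres. If the value were known, the policies consistent with it would form nested sets, and these results would apply, as they do in online constraint satisfaction (Sinha and Vaze 2024). With an unknown value, the relevant sublevel sets are not nested. Sarkar and Chakrabartty (2026) study a rising optimum under hard nested constraints, and use the credit earned in rounds played below the final optimum. In their model the movement must grow with $T$.

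We borrow several ideas from earlier work:

- the comparison with the value, from Dinh et al. (2021);
- centroids weighted by a strongly convex function, from Bubeck et al. (2020);
- perturbed minimisers and the potential analysis of their averages, from Kalai and Vempala (2005) and Sellke (2020);
- inflating a set to bound its volume from below, from Gollapudi et al. (2021).

The main new steps are Lemma 2, which handles the unknown value at no cost in $T$, and its combination with a recursion in Section 5.

## 3 Problem Formulations & Preliminaries

The MDP has finite state and action sets $S$ and $A$, with $|A|\ge2$, and a known transition model $P$. The adversary has loss vectors $l^1,\dots,l^L\in[0,1]^{S\times A}$ with convex hull $\Delta_L$. In round $t$ it selects $l_t\in\Delta_L$ using the agent's earlier policies $\pi_1,\dots,\pi_{t-1}$ and private randomness. The agent selects $\pi_t$, draws $A_t\sim\pi_t(\cdot|X_t)$, pays $l_t(X_t,A_t)$ and observes $l_t$. We take $T\ge2$.

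**Assumption 1 (Mixing time).** For a known $\tau\ge1$, the state transition matrix $P(\pi)$ of every policy satisfies $\|(q-q')P(\pi)\|_1\le e^{-1/\tau}\|q-q'\|_1$ for all state distributions $q,q'$.

Each policy then has a unique stationary state–action distribution $d_\pi$. Let $\nu(d)(s)=\sum_ad(s,a)$. These distributions form the polytope
$$K=\Big\{d\ge0:\ \textstyle\sum_{s,a}d(s,a)=1,\quad \nu(d)(s')=\sum_{s,a}d(s,a)P(s'|s,a)\ \ \forall s'\Big\}.$$
To *play* $d\in K$ is to use a policy with $\pi(a|s)\propto d(s,a)$. The value of the game is $v=\min_{d\in K}\max_{l\in\Delta_L}\langle l,d\rangle$, and a minimiser $d^*$ is an NE strategy of the agent.

A superscript $\pi$ refers to the run in which the agent always uses $\pi$. The policy regret is
$$R_T(\pi)=\mathbb E\sum_{t=1}^Tl_t(X_t,A_t)-\mathbb E\sum_{t=1}^Tl_t^\pi(X_t^\pi,A_t^\pi).$$
The adversary's external regret is $\max_{l\in\Delta_L}\sum_t\langle l-l_t,d_{\pi_t}\rangle$. The adversary is *strategic* if this is $o(T)$ in expectation for every policy sequence. Our upper bounds involve only constant sequences.

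**Definition 1 (Regret against a fixed policy).**
$$\rho_T=\sup_\pi\Big(T\max_{l\in\Delta_L}\langle l,d_\pi\rangle-\mathbb E\sum_{t=1}^T\langle l_t^\pi,d_\pi\rangle\Big).$$

The standing assumption of Dinh et al. (2021) gives $\rho_T\le\sqrt{T\log(L)/2}$.

The *envelope* of the observed losses is
$$f_t(x)=\max_{t'\le t}\langle l_{t'},x\rangle .$$
These functions are convex, satisfy $0\le f_1\le f_2\le\dots\le1$ on $K$, and have $f_t(d^*)\le v$. Our algorithms compute $x_t\in K$ deterministically from $l_1,\dots,l_t$ and play it in round $t+1$. The first point $x_0$ is arbitrary. Put $\|x\|_\tau=\|x\|_1+\tau\|\nu(x)\|_1$, so that $\|x\|_\tau\le2\tau\|x\|_1$.

**Lemma 1.** *For every such algorithm and every policy $\pi$,*
$$R_T(\pi)\le\rho_T+7\tau+\mathbb E\,\mathcal C_T,\qquad \mathcal C_T=\sum_{t=1}^T\big(f_t(x_t)-v\big)+\sum_{t=2}^T\|x_t-x_{t-1}\|_\tau .$$
(See Appendix A.1.)

We use two rules that turn a function $U$ into a potential $\Phi(U)$ and a probability measure $\mu_U$. We write $\mathbb E_U$ for expectation under $\mu_U$.

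- *Perturbed rule.* Let $X\subseteq K$ be compact, $U$ continuous, and $\theta$ an integrable random vector with a density. Put $\phi_U(\theta)=\min_{x\in X}\{U(x)-\langle\theta,x\rangle\}$ and $\Phi(U)=\mathbb E\phi_U(\theta)$. Since $\phi_U$ is concave and Lipschitz, the minimiser $x_U(\theta)=-\nabla\phi_U(\theta)$ is almost surely unique. Let $\mu_U$ be its law.
- *Gibbs rule.* Let $\gamma$ be a probability measure. Let $U$ be bounded below and finite on a set of positive measure, with the value $+\infty$ allowed. Put $\Phi(U)=-\ln\int e^{-U}d\gamma$ and $\mu_U=e^{\Phi(U)-U}\gamma$.

Both rules have the following properties.

(a) If $U\le U'$, then $\Phi(U)\le\Phi(U')$.

(b) If $g$ is bounded, then $\Phi(U+g)\le\Phi(U)+\mathbb E_Ug$.

(c) If $U\le U'$, then $\mu_U\le\mu_{U'}$ on the set $\{U=U'\}$.

Property (a) is immediate. For the perturbed rule, (b) follows by substituting $x_U(\theta)$. Property (c) holds because a minimiser for $U$ at which $U=U'$ is also a minimiser for $U'$. For the Gibbs rule, (b) is Jensen's inequality and (c) follows from (a).

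We will apply the rules to $t\,g_t$, where $g_t$ is proportional to $f_t-v$. The measures do not depend on the unknown constant $v$. The functions $t\,g_t$ are not monotone in $t$, but the next lemma charges every decrease to loss incurred below the value. Write $g^\pm=\max(\pm g,0)$.

**Lemma 2.** *Let $b_1\le\dots\le b_I$ be functions, let $g_1\le\dots\le g_I$ be bounded functions, and let $0=t_0\le t_1\le\dots\le t_I$. Suppose that $\Phi(b_I+t_Ig_I^+)-\Phi(b_1)\le\Lambda$. Define $U_0=b_1$ and*
$$U_i=b_i+t_ig_i,\qquad \bar U_i=U_i+(t_i-t_{i-1})g_i^-,$$
$$\delta_i=2\Phi(\bar U_i)-\Phi(U_{i-1})-\Phi(U_i),\qquad G^\pm=\sum_{i=1}^I(t_i-t_{i-1})\,\mathbb E_{U_i}g_i^\pm .$$
*Then $\bar U_i\ge\max(U_{i-1},U_i)$, and*
$$G^+\le\Lambda,\qquad\sum_{i=1}^I\delta_i\le\Lambda+2G^-.$$

*Proof.* The first claim follows from $\bar U_i=b_i+t_{i-1}g_i+(t_i-t_{i-1})g_i^+$.

Let $V_0=b_1$ and $V_i=b_i+t_ig_i^+$. Then $U_i\le V_i$, with equality where $g_i>0$. By (c), $\mathbb E_{U_i}g_i^+\le\mathbb E_{V_i}g_i^+$. By (a) and (b),
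$$\Phi(V_{i-1})\le\Phi\big(V_i-(t_i-t_{i-1})g_i^+\big)\le\Phi(V_i)-(t_i-t_{i-1})\mathbb E_{V_i}g_i^+ .$$
Summing gives $G^+\le\Lambda$. Finally,
$$\sum_i\delta_i=\Phi(U_I)-\Phi(U_0)+2\sum_i\big(\Phi(\bar U_i)-\Phi(U_i)\big)\le\Lambda+2G^-,$$
by $U_I\le V_I$ and (b). ∎

## 4 MDP-Perturbed Envelope against a Strategic Adversary

**Algorithm 1: MDP-Perturbed Envelope (MDP-PE)**

1. **Input:** a compact set $X\subseteq K$, a law for $\theta$, and $\eta>0$.
2. After round $t$, output $x_t=\mathbb E_\theta\,\operatorname{argmin}_{x\in X}\{\eta tf_t(x)-\langle\theta,x\rangle\}$.

Suppose that $d^*\in X$. Apply Lemma 2 with $I=T$, $b_i=0$, $t_i=i$ and $g_i=\eta(f_i-v)$. Since $g_T^+(d^*)=0$, we may take any
$$\Lambda\ge\mathbb E\max_j\theta_j-\mathbb E\langle\theta,d^*\rangle .$$
Let $\bar x_U$ be the mean of $\mu_U$. Then $x_t=\bar x_{U_t}$, and convexity of $f_t$ gives
$$\sum_{t=1}^T\big(f_t(x_t)-v\big)\le\frac{G^+-G^-}{\eta}\le\frac{\Lambda-G^-}{\eta}.\tag{1}$$
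The negative term will pay for the movement. We first treat equilibria with small support.

**Lemma 3.** *Suppose that every point of $X$ has at most $m$ nonzero entries, and that the $\theta_j$ are independent standard exponentials. If $U\le U'$, then $\|\bar x_U-\bar x_{U'}\|_1\le2m\big(\Phi(U')-\Phi(U)\big)$.*

*Proof.* Let $F=\phi_{U'}-\phi_U\ge0$, so that $\bar x_U-\bar x_{U'}=\mathbb E\nabla F$. Let $\theta^j$ be $\theta$ with entry $j$ set to zero. Integration by parts gives $\mathbb E\,\partial_jF=\mathbb E[F(\theta)-F(\theta^j)]$.

The integrand is always at most $F(\theta)$. If $x_U(\theta)_j=0$, then $\phi_U(\theta^j)=\phi_U(\theta)$ and $\phi_{U'}(\theta^j)\ge\phi_{U'}(\theta)$, so the integrand is nonpositive. Hence $\sum_j(\mathbb E\,\partial_jF)^+\le m\,\mathbb EF$. The entries of $\mathbb E\nabla F$ sum to zero, which proves the claim. ∎

**Theorem 1.** *Suppose that some NE strategy $d^*$ has at most $m$ nonzero entries. Run MDP-PE with $X=\{d\in K:|\operatorname{supp}d|\le m\}$, independent standard exponential perturbations and $\eta=1/(8\tau m)$. Then for all $T$ and $\pi$,*
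$$R_T(\pi)\le\rho_T+12\tau m\ln n+7\tau .$$

*Proof.* We have $\mathbb E\max_j\theta_j\le1+\ln n$, so we may take $\Lambda=\ln n$. Passing from $U_{t-1}$ to $U_t$ through $\bar U_t$, Lemma 3 gives $\|x_t-x_{t-1}\|_\tau\le4\tau m\delta_t$. By (1) and Lemma 2,
$$\mathcal C_T\le8\tau m(\Lambda-G^-)+4\tau m(\Lambda+2G^-)=12\tau m\Lambda .$$
Now apply Lemma 1. ∎

**Remark 1.** If an NE mixes $k^*$ deterministic policies, then $m=k^*|S|$ is valid. The choice $m=|S|+L$ is always valid. Indeed, the polytope $\{d\in K:\langle l^j,d\rangle=\langle l^j,d^*\rangle\ \forall j\}$ is defined by $d\ge0$ and equations of rank at most $|S|+L$. Each of its vertices is an NE strategy with at most that many nonzero entries.

Gaussian perturbations separate the roles of states and actions, at the cost of a factor $\sqrt{\log T}$.

**Theorem 2.** *Given $T$, MDP-PE with $X=K$ and suitable Gaussian perturbations satisfies, for all $\pi$,*
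$$R_T(\pi)\le\rho_T+\mathcal O\Big(\big(\tau\sqrt{|S|}+\sqrt n\big)\sqrt{\log n\,\log T}\Big).$$
(See Appendix A.2.)

## 5 MDP-Gibbs Envelope Algorithm

We now obtain a square-root dependence on $n$ with no dependence on $T$. The algorithm keeps a small cell around the mean of a Gibbs measure, and moves the cell only when the measure has changed by a constant in total variation (TV). Inside the cell it runs a copy of itself.

An instance takes a compact convex set $D\subseteq K$, a centre $o\in\mathbb R^n$, and a radius $w>0$ with $\|x-o\|_1\le w$ on $D$. It receives a nondecreasing sequence of continuous convex functions $f_t:D\to[0,1]$. Its parameters are $\sigma>0$, $\epsilon\in(0,1]$, and orthonormal sets $\mathcal B_1\subseteq\mathcal B_2\subseteq\cdots$ of size at most $r$, where $r\geq1$.

Put $\lambda=1+\ln n$, $p=1+1/\lambda$ and
$$\psi(x)=4\lambda\sigma^{-2}\|x-o\|_p^2 .$$
The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex for $\|\cdot\|_p$ (Ball et al. 1994), and $\|\cdot\|_1\le e\|\cdot\|_p$. Hence $\psi$ is $\sigma^{-2}$-strongly convex for $\|\cdot\|_1$. Also $0\le\psi\le4\lambda w^2/\sigma^2$ on $D$.

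For $z\in\mathbb R^n$, define the *cell*
$$D_t(z)=\{x\in D:\ |\langle x-z,u\rangle|\le\epsilon w\ \ \forall u\in\mathcal B_t\}.$$
The set $\Omega_t=\{z:D_t(z)\ne\emptyset\}$ is convex with nonempty interior. On it, put
$$\tilde f_t(z)=\min_{D_t(z)}f_t,\qquad b_t(z)=\min_{D_t(z)}\psi,\qquad\xi_t(z)=\operatorname{argmin}_{D_t(z)}\psi .$$
Outside $\Omega_t$, put $\tilde f_t=1$ and $b_t=+\infty$. Both $\tilde f_t$ and $b_t$ are convex on $\Omega_t$ and nondecreasing in $t$.

Let $\gamma=\mathcal N(o,w^2I)$, and define
$$\mu_t\propto e^{-b_t-\eta t\tilde f_t}\gamma,\qquad \bar z_t=\mathbb E_{\mu_t}z,\qquad y_t=\mathbb E_{\mu_t}\xi_t(z).$$
The measure $\mu_t$ is log-concave, and $y_t\in D_t(\bar z_t)$ by convexity. We set $\eta=1/(4c_1\tau\sigma)$, where $c_1=21+17/c_0$ and $c_0$ is the absolute constant of Lemma 5 below.

**Algorithm 2: MDP-Gibbs Envelope, MDP-GE$(D,o,w)$**

On receiving its $t$-th function $f_t$:

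1. Compute $\mu_t$. Let $\alpha$ be the first round of the current phase.
2. **If** $t=1$, or $\mathcal B_t\ne\mathcal B_\alpha$, or $\mathrm{TV}(\mu_t,\mu_\alpha)>c_0$, start a new phase:
   - set $\alpha=t$ and $D'=D_t(\bar z_t)$;
   - replace the child by a fresh instance MDP-GE$(D',\bar z_t,n\epsilon w)$;
   - output a minimiser of $f_t$ on $D'$.
3. **Otherwise** pass $f_t$ to the child and output its answer.

Each instance counts its own rounds. A child is never called in the round that creates it, so the recursion depth is finite in every round.

The first lemma bounds the movement of the points $y_t$.

**Lemma 4.** *Let $t\le t'$, $U=b_t+h$ and $U'=b_{t'}+h'$, where $h\le h'$ are bounded and $h$ is convex on $\Omega_t$. Put $\Delta=\Phi(U')-\Phi(U)$. Then*
$$\mathrm{TV}(\mu_U,\mu_{U'})\le\Delta,\qquad\|\mathbb E_{U'}\xi_{t'}-\mathbb E_U\xi_t\|_1\le2\sigma(1+\Delta).$$
(See Appendix A.3.)

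The second shows that a cell remains good throughout its phase.

**Lemma 5.** *There is an absolute constant $c_0>0$ with the following property. Let $\mu,\mu'$ have log-concave densities on a convex set $\Omega$, with $\mathrm{TV}(\mu,\mu')\le c_0$. Let $\bar z'$ be the mean of $\mu'$. Then every bounded convex function $g$ on $\Omega$ satisfies*
$$g(\bar z')\le\tfrac32\mathbb E_\mu g^+-\tfrac12\mathbb E_\mu g^- .$$
(See Appendix A.4.)

Fix $T$. Let the phases up to round $T$ be $[\alpha_j,\omega_j]$ for $j=1,\dots,J$, with cells $D^j=D_{\alpha_j}(\bar z_{\alpha_j})$. A child will only compete with the last function it receives. We therefore charge phase $j$ the amount
$$W_j=\min_{D^j}f_{\alpha_j}+(\omega_j-\alpha_j)\min_{D^j}f_{\omega_j}.$$

**Lemma 6.** *Let $\Lambda=4\lambda w^2/\sigma^2+r\ln(10/\epsilon)$. Then*
$$\sum_{j=1}^JW_j-T\min_Df_T+2\tau\sum_{j<J}\|y_{\alpha_{j+1}}-y_{\alpha_j}\|_1+\tau\sigma J\le7c_1\tau\sigma\Lambda .$$

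*Proof.* Let $x^*$ minimise $f_T$ on $D$, and put $g_t=\eta(\tilde f_t-f_T(x^*))$. On the set $\{z:x^*\in D_T(z)\}$ we have $g_T^+=0$ and $b_T\le4\lambda w^2/\sigma^2$. Under $\gamma$, this set restricts at most $r$ independent standard normals to intervals of length $2\epsilon$ inside $[-2,2]$. Its measure is therefore at least $(\epsilon/10)^r$. Since $\Phi(b_1)\ge0$,
$$\Phi(b_T+Tg_T^+)-\Phi(b_1)\le\Lambda .$$

Apply Lemma 2 only at the times $t_{2j-1}=\alpha_j$ and $t_{2j}=\omega_j$, with the functions $b_{t_i}$ and $g_{t_i}$. Then $\mu_{U_i}=\mu_{t_i}$. The weights $t_i-t_{i-1}$ are $1$ and $\omega_j-\alpha_j$, as in $W_j$.

For $t\in\{\alpha_j,\omega_j\}$ we have $\Omega_t=\Omega_{\alpha_j}$, $\min_{D^j}f_t=\tilde f_t(\bar z_{\alpha_j})$ and $\mathrm{TV}(\mu_t,\mu_{\alpha_j})\le c_0$. Lemmas 5 and 2 give
$$\sum_jW_j-Tf_T(x^*)\le\frac{3G^+-G^-}{2\eta}\le c_1\tau\sigma\,(6\Lambda-2G^-).\tag{2}$$

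Next apply Lemma 4 to the pairs $(U_{i-1},\bar U_i)$ and $(U_i,\bar U_i)$ for $i=2j$ and $i=2j+1$. This yields
$$\mathrm{TV}(\mu_{\alpha_j},\mu_{\alpha_{j+1}})\le\delta_{2j}+\delta_{2j+1},\qquad\|y_{\alpha_{j+1}}-y_{\alpha_j}\|_1\le8\sigma+2\sigma(\delta_{2j}+\delta_{2j+1}).$$
Let $M=\Lambda+2G^-$, so that $\sum_i\delta_i\le M$. The set $\mathcal B_t$ changes at most $r$ times, and every other change of phase has $\delta_{2j}+\delta_{2j+1}>c_0$. Since $1+r\le\Lambda$, we get $J\le1+r+M/c_0\le(1+1/c_0)M$. Hence
$$2\tau\sum_{j<J}\|y_{\alpha_{j+1}}-y_{\alpha_j}\|_1+\tau\sigma J\le\tau\sigma(17J+4M)\le c_1\tau\sigma(\Lambda+2G^-).$$
Adding (2) cancels $G^-$ and proves the lemma. ∎

**Theorem 3 (Main theorem).** *In every instance, let $\mathcal B_t$ be the standard basis, $\sigma=w/\sqrt n$ and $\epsilon=c_2/n^3$, where $c_2>0$ is a sufficiently small absolute constant. Then MDP-GE$(K,0,1)$ satisfies, for every adversary, every $T$ and every $\pi$,*
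$$R_T(\pi)\le\rho_T+\mathcal O\big(\tau\sqrt{|S||A|}\,\log(|S||A|)\big),$$
*with an absolute implied constant.*

*Proof.* All instances have the same $\Lambda=n\big(4\lambda+\ln(10n^3/c_2)\big)$. Put $B=7c_1\tau\Lambda/\sqrt n$, so that the right side of Lemma 6 is $Bw$. Choose $c_2$ so that $\epsilon(7c_1n\Lambda+12n^{3/2})\le1$ for all $n$. This is possible because the left side is $\mathcal O(c_2\ln(e/c_2))$ uniformly in $n$. The child's radius $w'=n\epsilon w$ then satisfies
$$(B+12\tau)w'\le\tau\sigma.\tag{3}$$

We prove by induction on $T$ that every instance, on every input sequence, satisfies
$$\sum_{t=1}^Tf_t(x_t)+2\tau\sum_{t=2}^T\|x_t-x_{t-1}\|_1\le T\min_Df_T+Bw.\tag{4}$$
An instance that receives no function costs nothing. The child of phase $j$ receives $\omega_j-\alpha_j<T$ functions. By induction, its cost together with the loss in round $\alpha_j$ is at most $W_j+Bw'$.

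All outputs of phase $j$ lie in $D^j$, which contains $y_{\alpha_j}$ and has $\ell_1$-diameter at most $2w'$. The move from the first to the second output of the phase thus has length at most $2w'$. The move to the next phase has length at most $4w'+\|y_{\alpha_{j+1}}-y_{\alpha_j}\|_1$. So the left side of (4) is at most
$$\sum_jW_j+2\tau\sum_{j<J}\|y_{\alpha_{j+1}}-y_{\alpha_j}\|_1+J(B+12\tau)w' .$$
Now (3) and Lemma 6 give (4).

For the top instance, $w=1$ and $\min_Kf_T\le v$. Thus $\mathcal C_T\le B=\mathcal O(\tau\sqrt n\log n)$, and Lemma 1 finishes the proof. ∎

**Remark 2.** Fictitious play best-responds to a fixed policy from round two, so $\rho_T\le1$. For multiplicative weights with constant step $\mu$, the gain in round $t$ is $F'(t-1)$, where $F(u)=\mu^{-1}\ln\big(\frac1L\sum_je^{\mu u\langle l^j,d_\pi\rangle}\big)$. By convexity the total gain is at least $F(T-1)$, so $\rho_T\le1+\ln(L)/\mu$. Against either adversary, Theorem 3 bounds the entire policy regret uniformly in $T$.

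When the adversary has few loss vectors, Lemma 6 also gives a bound that is only logarithmic in the size of the MDP.

**Theorem 4.** *Suppose that the agent is given $T$ and an upper bound $r\ge1$ on the rank of $l^1,\dots,l^L$, for example $r=L$. A variant of MDP-GE without recursion satisfies, for all $\pi$,*
$$R_T(\pi)\le\rho_T+\mathcal O\big(\tau\sqrt{r\log n\,\log(nT)}\big).$$

*Proof.* Use $(D,o,w)=(K,0,1)$, and obtain $\mathcal B_t$ from $l_1,\dots,l_t$ by Gram–Schmidt. Set $\epsilon=1/(nT)$ and $\sigma^2=\lambda/(r\ln(10nT))$. Output $y_{\alpha_j}$ throughout phase $j$.

Every $l_t$ with $t\le\omega_j$ lies in the span of $\mathcal B_{\alpha_j}$. Hence $|\langle l_t,x-x'\rangle|\le2\epsilon\sqrt n\,\|l_t\|_2\le2/T$ for $x,x'\in D^j$. It follows that $\sum_tf_t(x_t)\le\sum_jW_j+2$. Lemma 6, with $\Lambda=5r\ln(10nT)$, gives
$$\mathcal C_T\le2+35c_1\tau\sqrt{\lambda r\ln(10nT)} .$$
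Now apply Lemma 1. ∎

## 6 Lower Bounds on Policy Regret in OMDPs

In this section the agent may randomise, use its trajectory, and know $T$, $L$ and $\rho$. The first bound is a truncated form of the first-round counterexample of Arora et al. (2012) and Dinh et al. (2021).

**Theorem 5.** *For every MDP, every $\rho\in[0,T-1]$ and every agent, there are a policy $\pi^\circ$ and an adversary with external regret at most $\rho$ on every policy sequence such that $R_T(\pi^\circ)=\rho$.*

*Proof.* Use the loss vectors $\mathbf 0$ and $\mathbf 1$. Choose $\pi^\circ$ with $\mathbb P(\pi_1=\pi^\circ)=0$. The adversary plays $\mathbf 1$, except that if $\pi_1=\pi^\circ$ it plays $(1-\frac\rho{T-1})\mathbf 1$ in rounds $2,\dots,T$. The agent pays $T$ and $\pi^\circ$ pays $T-\rho$. ∎

Over adversaries with external regret at most $\rho$, the minimax policy regret therefore lies between $\rho$ and $\rho+\mathcal O(\tau\sqrt n\log n)$. The next theorem concerns the additive term.

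**Theorem 6.** *There are absolute constants $c,L_0>0$ such that the following holds for $L\ge L_0$. Consider either of two cases.*

1. *$\tau\ge2\log_2L$, $T\ge\tau L$ and $\Gamma=\tau\sqrt L$, with $|A|=2$ and a suitable $|S|=\mathcal O(L\log L)$.*
2. *$|S||A|\ge300L$, $T\ge L$ and $\Gamma=\sqrt L$, with any $\tau\ge1$.*

*There is an MDP satisfying Assumption 1 such that, for every $\rho\in[1,T/4]$ and every agent, some strategic adversary with $L$ loss vectors has $\rho_T=\rho$ and forces*
$$\sup_\pi R_T(\pi)\ge\rho+c\,\Gamma .$$
(See Appendix A.5.)

Case 1 gives $\Omega(\tau\sqrt L)$ and $\Omega(\tau\sqrt{n/\log n})$, which match Theorems 4 and 3 up to logarithms. Since actions can be duplicated, the two cases together give $\tilde\Omega(\tau\sqrt{|S|}+\sqrt n)$ when $L$ and $T$ are large enough, which matches Theorem 2.

The adversary of Theorem 6 is no-regret in the asymptotic sense. Its regret at time $T$ is guaranteed to be at most $\rho$ only against fixed policies, which is the condition under which our upper bounds are stated.

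## 7 Conclusion

Against a strategic adversary, the minimax policy regret in an OMDP equals the adversary's regret up to an additive term that is independent of the horizon. We bounded this term by $\mathcal O(\tau\sqrt{|S||A|}\log(|S||A|))$, refined it for small equilibria and for few loss vectors, and proved nearly matching lower bounds.

Our algorithms use exact minimisation and integration, and we make no claim about their running time or external regret. We leave open whether the factor $\sqrt{\log T}$ can be removed from Theorems 2 and 4.

## A Appendix

### A.1 Proof of Lemma 1

Condition on the adversary's randomness. All $l_t$ and $x_t$ are then deterministic. We use the bound $|\langle l,d-d'\rangle|\le\frac12\|d-d'\|_1$, valid for distributions $d,d'$ and $l\in[0,1]^n$.

Let $e_t$ be the $\ell_1$-distance between the law of $X_t$ and $\nu(x_{t-1})$. This is also the distance between the law of $(X_t,A_t)$ and $x_{t-1}$. Hence
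$$\mathbb E\,l_t(X_t,A_t)\le f_t(x_t)+\tfrac12\|x_t-x_{t-1}\|_1+\tfrac12e_t .$$
Since $\nu(x_{t-1})$ is stationary for $\pi_t$, Assumption 1 gives $e_{t+1}\le e^{-1/\tau}e_t+\|\nu(x_t-x_{t-1})\|_1$. We have $e_1\le2$, $\|x_1-x_0\|_1\le2$ and $(1-e^{-1/\tau})^{-1}\le2\tau$. Therefore
$$\tfrac12\sum_{t=1}^Te_t\le4\tau+\tau\sum_{t=2}^T\|\nu(x_t-x_{t-1})\|_1 .$$
The agent's expected loss is thus at most $Tv+\mathcal C_T+5\tau$.

Under a fixed policy $\pi$, the law of $(X_t^\pi,A_t^\pi)$ is within $2e^{-(t-1)/\tau}$ of $d_\pi$. Its expected loss is therefore within $2\tau$ of $\mathbb E\sum_t\langle l_t^\pi,d_\pi\rangle$, which is at least $Tv-\rho_T$. Subtracting proves the lemma. ∎

### A.2 Proof of Theorem 2

Let $\zeta$ be a standard Gaussian vector indexed by the disjoint union of $S\times A$ and $S$. Put
$$\theta(s,a)=\sqrt n\,\zeta(s,a)+\tau\sqrt{|S|}\,\zeta(s),\qquad h=2\sqrt{\ln(eT)},\qquad\eta=\frac1{4h}.$$
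In (1) we may take $\Lambda=(\sqrt n+\tau\sqrt{|S|})\sqrt{2\ln n}$.

Let $(U,U')$ be $(U_{t-1},\bar U_t)$ or $(U_t,\bar U_t)$. Put $F=\phi_{U'}-\phi_U$ and $y=\bar x_U-\bar x_{U'}$. Then $0\le F\le\sup(U'-U)\le\eta T$. The chain rule and Gaussian integration by parts give
$$\big(\sqrt n\,y,\ \tau\sqrt{|S|}\,\nu(y)\big)=\mathbb E\nabla_\zeta F=\mathbb E[F\zeta].$$
By Cauchy–Schwarz, $\|y\|_\tau\le2\|\mathbb E[F\zeta]\|_2$. For a unit vector $u$, splitting at $\langle u,\zeta\rangle=h$ gives
$$\mathbb E[F\langle u,\zeta\rangle]\le h\,\mathbb EF+\eta Te^{-h^2/2}.$$
Thus $\|y\|_\tau\le2h(\Phi(U')-\Phi(U))+\eta/T$. By (1) and Lemma 2,
$$\mathcal C_T\le4h(\Lambda-G^-)+2h(\Lambda+2G^-)+2\eta\le6h\Lambda+1 .$$
Now apply Lemma 1. ∎

### A.3 Proof of Lemma 4

We have $\mu_{U'}\le e^\Delta\mu_U$, so $\mathrm{TV}(\mu_U,\mu_{U'})\le1-e^{-\Delta}\le\Delta$. Moreover,
$$\mathrm{KL}(\mu_{U'}\|\mu_U)+\mathbb E_{U'}(U'-U)=\Delta,\tag{5}$$
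and both terms are nonnegative.

For $z\in\Omega_{t'}$, the point $\xi_t(z)$ minimises $\psi$ on $D_t(z)$, and this set contains $\xi_{t'}(z)$. Strong convexity gives
$$\|\xi_{t'}-\xi_t\|_1^2\le2\sigma^2(b_{t'}-b_t)\le2\sigma^2(U'-U).$$
By (5), $\mathbb E_{U'}\|\xi_{t'}-\xi_t\|_1\le\sigma\sqrt{2\Delta}$.

To change the measure we use the Prékopa–Leindler concentration argument of Maurey, as in Bobkov and Ledoux (2000). Fix $u\in[-1,1]^n$ and $\beta>0$. Put $F=\langle u,\xi_t\rangle$ and $V(z)=U(z)+\|z-o\|_2^2/(2w^2)$. For $z,z'\in\Omega_t$, the midpoint of $\xi_t(z)$ and $\xi_t(z')$ lies in $D_t(\frac{z+z'}2)$. Therefore
$$V\Big(\frac{z+z'}2\Big)\le\frac{V(z)+V(z')}2-\frac{(F(z)-F(z'))^2}{8\sigma^2}\le\frac{(V-\beta F)(z)+(V+\beta F)(z')}2+\frac{\beta^2\sigma^2}2 .$$
The Prékopa–Leindler inequality states that nonnegative measurable functions with $h_0(\frac{z+z'}2)^2\ge h_1(z)h_2(z')$ for all $z,z'$ satisfy $(\int h_0)^2\ge\int h_1\int h_2$. It yields $\mathbb E_Ue^{\beta F}\,\mathbb E_Ue^{-\beta F}\le e^{\beta^2\sigma^2}$. By Jensen's inequality, $\mathbb E_Ue^{\beta(F-\mathbb E_UF)}\le e^{\beta^2\sigma^2}$.

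The variational formula for relative entropy and (5) now give $\mathbb E_{U'}F-\mathbb E_UF\le\Delta/\beta+\beta\sigma^2$. Optimising over $\beta$ and $u$, we obtain $\|\mathbb E_{U'}\xi_t-\mathbb E_U\xi_t\|_1\le2\sigma\sqrt\Delta$. The total distance is at most $(2+\sqrt2)\sigma\sqrt\Delta\le2\sigma(1+\Delta)$. ∎

### A.4 Proof of Lemma 5

By Borell's lemma (Borell 1974), there is an absolute constant $\kappa$ such that $(\mathbb Eh^2)^{1/2}\le\kappa\,\mathbb E|h|$ for every affine function $h$ and every log-concave probability measure. Take $c_0=1/(50\kappa^2)$.

The point $\bar z'$ is interior to $\Omega$. Hence there is an affine function $h\le g$ with $h(\bar z')=g(\bar z')$. Put $H=\mathbb E_\mu|h|$ and $H'=\mathbb E_{\mu'}|h|$. For $F\in\{h,|h|\}$, Cauchy–Schwarz gives
$$|\mathbb E_{\mu'}F-\mathbb E_\mu F|\le\sqrt{2c_0}\,\big(\mathbb E_\mu h^2+\mathbb E_{\mu'}h^2\big)^{1/2}\le\tfrac15(H+H').$$
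The case $F=|h|$ gives $H'\le\frac32H$. The case $F=h$ then gives
$$g(\bar z')=\mathbb E_{\mu'}h\le\mathbb E_\mu\big(h+\tfrac12|h|\big)\le\mathbb E_\mu\big(g+\tfrac12|g|\big),$$
because $u\mapsto u+\frac12|u|$ is increasing. ∎

### A.5 Proof of Theorem 6

Notation in this proof is local. The random signs follow the idea behind the lower bounds for nested chasing (see Bubeck et al. 2020). We add a delay that prevents the agent from reacting to them.

**The MDPs.** Put $q=L-2$. Some state–action pairs will carry a *tag* $(i,a)\in[m]\times\{\pm1\}$, where $m\ge100q$.

In case 1, let $m=100q$, $H=\lceil\log_2q\rceil$ and $A=\{\pm1\}$. The states are the entries $i\in[m]$ and the triples $(i,a,h)$ with $0\le h\le H$. In each round, independent *reset* and *advance* coins succeed with probabilities $1/\tau$ and $H/\tau$. A reset leads to a uniformly random entry, so Assumption 1 holds. Without a reset:

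- action $a$ at entry $i$ leads to $(i,a,0)$;
- state $(i,a,h)$ with $h<H$ moves to $(i,a,h+1)$ if the advance coin succeeds;
- in all other cases the state stays put.

Both actions at $(i,a,H)$ carry the tag $(i,a)$. By the balance equations, this state has stationary probability $\pi(a|i)M/m$, where
$$M=\Big(1-\frac1\tau\Big)\Big(1+\frac1{(1-1/\tau)H}\Big)^{-H}\ge\frac56e^{-6/5}\ge\frac14 .$$
Here we used $\tau\ge6$, which holds for $L\ge8$.

In case 2, the next state is always uniform. Pair up the actions in each state to obtain $m=|S|\lfloor|A|/2\rfloor\ge100q$ pairs, and tag the members of pair $i$ by $(i,+1)$ and $(i,-1)$. Put $M=1$. This MDP satisfies Assumption 1 for every $\tau$, and we use $\tau=6$ in the analysis.

In both cases, for every $u\in[-1,1]^m$, some policy makes the stationary masses of the tags $(i,+1)$ and $(i,-1)$ differ by $Mu_i/m$ for all $i$. Put $b=\lfloor\tau/6\rfloor\ge\tau/12$.

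**The losses.** Draw independent uniform signs $\chi_{ji}$ for $j\le q$ and $i\le m$. Let $l^j$ equal $\frac12+\frac14a\chi_{ji}$ on the tag $(i,a)$, and $\frac12$ on untagged pairs. Let $v\ge\frac14$ be the value of this game. Add the loss vectors $\mathbf 0$ and $v\mathbf 1$, which do not change the value.

Write $\chi_i=(\chi_{ji})_{j\le q}$. By the minimax theorem,
$$v\le\frac12-\frac M4\min_{p}\frac1m\sum_i|\langle p,\chi_i\rangle|,$$
where $p$ ranges over probability vectors, so that $\|p\|_2\ge q^{-1/2}$. For $\|p\|_2=1$, Khintchine's inequality gives $\mathbb E|\langle p,\chi_i\rangle|\ge1/\sqrt2$ (Szarek 1976). Symmetrisation and contraction (Ledoux and Talagrand 1991) give
$$\mathbb E\sup_{\|p\|_2=1}\Big(\mathbb E|\langle p,\chi_1\rangle|-\frac1m\sum_i|\langle p,\chi_i\rangle|\Big)\le2\,\mathbb E\Big\|\frac1m\sum_i\chi_i\Big\|_2\le2\sqrt{\frac qm}\le\frac15 .$$
Since $1/\sqrt2-1/5\ge1/2$, we conclude that
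$$\mathbb Ev\le\frac12-\frac1{32\sqrt q}.\tag{6}$$

**The adversary.** The law of $\pi_1$ does not depend on the signs. For each sign matrix, choose a policy $\pi^\circ$ with $\max_l\langle l,d_{\pi^\circ}\rangle\le v+1/T$ that is not an atom of this law. This is possible because uncountably many policies satisfy the inequality.

Let $j^*$ maximise $\langle l^j,d_{\pi_1}\rangle$ over $j\le q$, with ties broken by independent uniform labels in $[0,1]$. Call the maximum $\bar v$, and note that $\bar v\ge v$. The adversary plays as follows.

- In round 1 it plays $\mathbf 0$.
- In round $t\in[2,T]$, if $\pi_1=\dots=\pi_{t-1}$, it plays $l^{j^*}$. If also $\pi_1=\pi^\circ$, it scales this vector by the factor in $[0,1]$ that makes its regret against the constant sequence equal to $\rho$.
- In any other round $t\le T$, it plays $l^{\lceil t/b\rceil}$ if $t\le qb$, and $v\mathbf 1$ if $t>qb$.
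- After round $T$ it runs any no-regret algorithm.

The scaling factor exists because $\bar v\le1\le\rho\le T/4\le T\bar v$. The regret against every other fixed policy is at most 1, so $\rho_T=\rho$. As in Appendix A.1, the expected loss of $\pi^\circ$ is at most
$$Tv+1-\rho+2\tau.\tag{7}$$

In the agent's own run, $\pi_1\ne\pi^\circ$ almost surely. Let $\zeta$ be the first round with $\pi_\zeta\ne\pi_1$, or $\infty$ if there is none. We compare the agent's loss with the target $w_t$, defined as $\frac12$ for $t\le qb$ and $v$ afterwards.

**Rounds up to $\zeta$.** Let $\beta$ be the bias function of $\pi_1$ for the loss $l^{j^*}$. It satisfies $|\beta|\le2\tau$ and
$$\beta(s)=\mathbb E_{\pi_1}\big[l^{j^*}(X_t,A_t)-\bar v+\beta(X_{t+1})\mid X_t=s\big].$$
The event $\{t<\zeta\}$ is decided before $A_t$ is drawn. Telescoping therefore gives
$$\mathbb E\sum_{t\le T,\ t<\zeta}\big(l^{j^*}(X_t,A_t)-\bar v\big)\ge-4\tau .$$
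Accounting for rounds $1$ and $\zeta$ costs at most 2 more.

Given $\pi_1$, the numbers $\langle l^j,d_{\pi_1}\rangle$ are independent and symmetric about $\frac12$. Hence $\mathbb P(\bar v<\frac12)\le2^{-q}$, and replacing $\bar v$ by $w_t$ costs at most $qb2^{-q}\le b$. These rounds thus contribute at least $-4\tau-2-b$ relative to the target.

**Rounds after $\zeta$.** Rounds $t>qb$ contribute zero. Split $[1,qb]$ into $q$ blocks of length $b$. Call block $j$ *fresh* if it starts after round $\zeta$ and $j\ne j^*$. At most $2b$ rounds in $(\zeta,qb]$ lie outside fresh blocks. Each contributes at least $-\frac14$, so together they contribute at least $-b$.

Condition on $X_1$, on the agent's random seed, on all random numbers that drive actions and transitions, and on $j^*$, its signs and its label. The other rows of signs, with their labels, are then independent. Each has its prior law conditioned on losing to $j^*$, an event of prior probability $1-Q$. The variable $1-Q$ is distributed as the maximum of $q$ independent uniforms, so $\mathbb EQ=1/(q+1)$. Each sign in these rows has conditional mean at most $2Q$ in absolute value.

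For a given block $j$, condition also on the rows before $j$. This determines whether the block is fresh, and it determines the block's first state–action pair. In case 2, the block has no other round.

In case 1, the conditioning also determines the rounds in which the state is at level $H$. Unless the block contains at least $H$ successful advance coins, each such state has the same $(i,a)$ as the first state of the block. The exceptional event has probability at most
$$\binom bH\Big(\frac H\tau\Big)^H\le\Big(\frac e6\Big)^H\le\frac1q .$$

In both cases, each round $t$ of block $j$ therefore satisfies
$$\mathbb E\Big[\mathbf 1\{j\text{ is fresh}\}\big(l_t(X_t,A_t)-\tfrac12\big)\Big]\ge-\frac14\Big(2\,\mathbb EQ+\frac1q\Big)\ge-\frac1q .$$
The fresh blocks contribute at least $-b$ in total.

**Combining the bounds.** The contributions sum to at least $-4\tau-2-3b\ge-5\tau$. By (6),
$$\mathbb E\Big[\sum_{t=1}^Tl_t(X_t,A_t)-Tv\Big]\ge qb\Big(\frac12-\mathbb Ev\Big)-5\tau\ge\frac{b\sqrt q}{32}-5\tau .$$
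Together with (7), this shows that the average of $R_T(\pi^\circ)$ over signs and labels is at least $\rho+\tau\sqrt q/384-8\tau$. Fix signs and labels that attain at least this average. For $L\ge L_0$ the bound is at least $\rho+c\,\Gamma$. ∎
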